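\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\detmin}{\mathrm{det}_{\min}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Smoothness of Gaussian Mixture Diffusion Models:\\ A Two-Point Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
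\maketitle

\begin{abstract}
Many convergence guarantees for diffusion models depend on the Lipschitz constant of the score. For a mixture of $k$ Gaussians, Liang, Shi, Song and Zhou bounded this constant independently of $k$, through a long chain of estimates on densities and their reciprocals. We prove their theorem at full strength in a few lines. The proof compares the posterior weights of the components at the two given points, using $e^{-u}\ge 1-u$. Unlike the standard short argument, it needs no Hessian, no covariance bound and no integration along a segment. It yields the constant $1/\sigma_{\min}+2R^2/\sigma_{\min}^2$, which never exceeds the original one. We also give one direct proof of their three guarantees for SDE solvers, valid for every Gaussian mixture. Their two guarantees for ODE solvers rest on a global Lipschitz bound, which can fail, and we supply that bound when the components share a covariance.
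\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Diffusion models \cite{hja20,ssk21} generate data by reversing a noising process. The reversal is driven by the score $\nabla\log p_t$ of the noised distribution, and several of the basic error bounds \cite{ccl22,cll23,ccl23} are expressed through its Lipschitz constant. Liang, Shi, Song and Zhou \cite{lssz24} made this constant explicit for mixtures of $k$ Gaussians. Their main theorem (Lemma 3.3 there, formally Lemma G.3) gives a bound $L$ that does not involve $k$. It applies to points whose distance to every mean lies in $[\beta,R]$ and whose density is at least $\gamma$.

However, the proof is long. It treats one, two and then $k$ components. It bounds in turn the increments of the quadratic forms, the component densities, the mixture, its reciprocal, the posterior weights and the weighted component scores. All of these estimates are additive, which is why $\beta$, $\gamma$ and the determinants enter.

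We compare the posterior weights multiplicatively. When we move from the point of higher density to the point of lower density, no weight can lose more than a fraction $R\|x-y\|_2/\sigma_{\min}$ of its value. The weights sum to one, so the total gain equals the total loss, and the theorem follows.

\paragraph{Our contribution:}
\begin{itemize}
\item We give a short proof of the main theorem of \cite{lssz24}, with fewer hypotheses and a smaller constant (Theorem~\ref{thm:lip:informal}). The entire proof consists of Lemma~\ref{lem:two_point} and Theorem~\ref{thm:lip:formal}, and it uses no outside result.
\item We derive their three $\mathsf{DDPM}$ guarantees from a single estimate (Theorems~\ref{thm:tv}, \ref{thm:kl} and~\ref{thm:kl_decreasing}). The original proofs insert a local Lipschitz bound into theorems that require a global one. Ours need no Lipschitz bound.
\item For a shared covariance, we show that the same $L$ is a global Lipschitz constant. This is what the guarantees for $\mathsf{DPOM}$ and $\mathsf{DPUM}$ require of the true score (Theorem~\ref{thm:ode}). Table~\ref{tab:summary} lists the results.
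\end{itemize}

\paragraph{Other proofs of smoothness for Gaussian mixtures.}
The shortest earlier route that we know starts from the identity
\begin{align}\label{eq:hessian}
\nabla^2\log p=-\sum_{i=1}^k f_i\Sigma_i^{-1}+\sum_{i=1}^k f_i\,(g_i-\nabla\log p)(g_i-\nabla\log p)^\top ,
\end{align}
where $f_i$ are the posterior weights and $g_i$ are the component scores; see \cite[Section 5.2]{hz25} and \cite[Appendix C.4]{kws26}. One differentiates the weights to obtain Eq.~\eqref{eq:hessian} and bounds both matrices in spectral norm. The region in the theorem need not be convex, so one then enlarges it to a convex set and integrates along a segment. Our proof replaces these steps with one scalar inequality, Eq.~\eqref{eq:weights}, which involves only the two given points. The price is a factor of at most $3$ in the intermediate constant. Either route must end with a comparison to $L$, which is Eq.~\eqref{eq:compare}. We have not found that comparison, or the two-point proof, in the literature.

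\begin{table}[!ht]
\centering
\begin{tabular}{llll}
Result & In \cite{lssz24} & Here & Difference\\
\hline
Lipschitz bound & Lemma 3.3 & Theorem~\ref{thm:lip:informal} & $\beta$, $\gamma$, determinants not needed\\
$\mathsf{DDPM}$, TV & Theorem 5.6 & Theorem~\ref{thm:tv} & every mixture\\
$\mathsf{DDPM}$, KL & Theorem 5.7 & Theorem~\ref{thm:kl} & every mixture\\
$\mathsf{DDPM}$, KL & Theorem 5.8 & Theorem~\ref{thm:kl_decreasing} & every mixture, $d$ in place of $d^2$\\
$\mathsf{DPOM}$, $\mathsf{DPUM}$ & Theorems 5.9, 5.10 & Theorem~\ref{thm:ode} & additional hypotheses
\end{tabular}
\caption{The main theorem and its applications. Remark~\ref{rem:local} explains the last row.}
\label{tab:summary}
\end{table}

\section{Related Work}\label{sec:related}

\noindent{\bf Smoothness of Gaussian mixtures.}
\cite{hz25} studies the smoothness of mixtures along the Ornstein--Uhlenbeck process. \cite[Section 3.2]{vck25} records that equal covariances give a globally Lipschitz score, and shows by example that unequal covariances need not. We keep one step from \cite{lssz24}: the increment of the score is split into a change of component scores and a change of weights.

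\medskip
\noindent{\bf Stability of softmax weights.}
It is folklore that softmax is Lipschitz from $\ell_\infty$ to $\ell_1$. The multiplicative comparison that we use is a one-sided form of the privacy calculation for the exponential mechanism \cite{mt07}.

\medskip
\noindent{\bf Sampling without a Lipschitz score.}
\cite{cdg23} proves KL bounds under finite Fisher information, and \cite{bddd24} proves bounds that are nearly linear in $d$; see also \cite{k26}. Rates of the kind in Section~\ref{sec:application} are therefore known. \cite{rp25} avoids stochastic calculus by writing the KL error as the error of a Riemann sum for the minimum mean squared error. Appendix~\ref{sec:app:application} adapts that idea to the Fisher information and to the two solvers used in \cite{lssz24}.

\medskip
\noindent{\bf Roadmap.}
Section~\ref{sec:lip} states the main theorem. Section~\ref{sec:model} describes the forward process and the solvers. Section~\ref{sec:application} states the applications, and Section~\ref{sec:tools} lists the outside results that they use. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

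\section{Lipschitz Constant and Second Moment of a Gaussian Mixture}\label{sec:lip}

{\bf Notations.}
We write $[k]=\{1,\dots,k\}$ and $u_+=\max\{u,0\}$. The Euclidean norm is $\|\cdot\|_2$. The extreme eigenvalues of a positive definite matrix $\Sigma$ are $\sigma_{\min}(\Sigma)$ and $\sigma_{\max}(\Sigma)$. The symbol $\N(\mu,\Sigma)$ denotes both a Gaussian law on $\R^d$ and its density, and $\phi_v:=\N(0,vI)$. The notations $\lesssim$ and $O(\cdot)$ hide absolute constants.

\begin{definition}[Mixture of $k$ Gaussians]\label{def:mixture}
Let $\alpha_1,\dots,\alpha_k>0$ sum to one, let $\mu_i\in\R^d$, and let $\Sigma_i\in\R^{d\times d}$ be positive definite. Put $p_0:=\sum_{i=1}^k\alpha_i\N(\mu_i,\Sigma_i)$. For real $a_t,b_t$, not both zero, let $p_t$ be the density of $a_tx_0+b_tz$, where $x_0\sim p_0$ and $z\sim\N(0,I)$ are independent.
\end{definition}

\begin{lemma}[Closure and second moment]\label{lem:basic}
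We have $p_t=\sum_{i=1}^k\alpha_i\N(\mu_i(t),\Sigma_i(t))$, where $\mu_i(t):=a_t\mu_i$ and $\Sigma_i(t):=a_t^2\Sigma_i+b_t^2I$. Moreover,
\begin{align*}
M_2:=m_2^2:=\E[\|x_0\|_2^2]=\sum_{i=1}^k\alpha_i(\|\mu_i\|_2^2+\tr[\Sigma_i])\le\max_{i\in[k]}\{\|\mu_i\|_2^2+\tr[\Sigma_i]\}.
\end{align*}
\end{lemma}

\noindent{\bf Main property.}
For a fixed $t$, write
\begin{align*}
\sigma_{\min}:=\min_{i\in[k]}\sigma_{\min}(\Sigma_i(t)),\qquad
\sigma_{\max}:=\max_{i\in[k]}\sigma_{\max}(\Sigma_i(t)),\qquad
\detmin:=\min_{i\in[k]}\det(\Sigma_i(t)).
\end{align*}

\begin{definition}[Admissible points and the constant of \cite{lssz24}]\label{def:admissible}
Let $R,\beta,\gamma>0$. A point $x$ is admissible at time $t$ if $p_t(x)\ge\gamma$ and $\beta\le\|x-\mu_i(t)\|_2\le R$ for all $i\in[k]$. Put
\begin{align*}
L_t:=\frac1{\sigma_{\min}}+\frac{2R^2}{\gamma^2\sigma_{\min}^2}
\Big(\frac1{(2\pi)^d\detmin}+\frac1{(2\pi)^{d/2}\detmin^{1/2}}\Big)
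\exp\Big(-\frac{\beta^2}{2\sigma_{\max}}\Big).
\end{align*}
\end{definition}

\begin{theorem}[Lipschitz, informal version of Theorem~\ref{thm:lip:formal}]\label{thm:lip:informal}
On the set of admissible points, the score $\nabla\log p_t$ is Lipschitz with constant
\begin{align*}
\frac1{\sigma_{\min}}+\frac{2R^2}{\sigma_{\min}^2},
\end{align*}
and this constant is at most $L_t$ whenever the set is nonempty.
\end{theorem}

This contains \cite[Lemma G.3]{lssz24}. There the hypotheses are written for a generic point $x$ and are used at both points being compared. The further restrictions $R\ge1$ and $\beta,\gamma<0.1$ made there are not needed. We prove a two-point inequality for sums of exponentials of quadratics in Appendix~\ref{sec:two_point}, and we substitute the Gaussian components in Appendix~\ref{sec:together}.

\begin{remark}
Since $L_t\ge1/\sigma_{\min}+2R^2/\sigma_{\min}^2$, the factors $(2\pi)^{-d}$ and $(2\pi)^{-d/2}$ do not make $L_t$ small in high dimension, as \cite[Remark 3.4]{lssz24} suggests. The density threshold $\gamma$ has to shrink with them.
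\end{remark}

\section{The Diffusion Model and Its Solvers}\label{sec:model}

\subsection{Background on the forward process}

For the applications, the forward process is the Ornstein--Uhlenbeck (OU) process $\d x_t=-x_t\,\d t+\sqrt2\,\d w_t$ with $x_0\sim p_0$. Thus $x_t\sim p_t$ with $a_t=e^{-t}$ and $b_t=\sqrt{1-e^{-2t}}$. For $h>0$, the vector $x_t-e^hx_{t+h}$ has law $\N(0,(e^{2h}-1)I)$ and is independent of the process up to time $t$. We write $s_t$ for an estimate of $\nabla\log p_t$.

\subsection{Definitions of the solvers}

Fix times $0=t_0<t_1<\dots<t_N=T$, and put $h_j:=t_j-t_{j-1}$. The following updates are the schemes of \cite[Definitions 4.3 and 4.4]{lssz24}, integrated over one step.

\begin{definition}[SDE solvers]\label{def:solvers}
Let $y_N,z_1,\dots,z_N$ be independent standard Gaussian vectors. For $j=N,\dots,1$, the $\mathsf{EulerMaruyama}$ solver sets
\begin{align*}
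y_{j-1}=(1+h_j)y_j+2h_js_{t_j}(y_j)+\sqrt{2h_j}\,z_j,
\end{align*}
and the $\mathsf{ExponentialIntegrator}$ solver sets
\begin{align*}
y_{j-1}=e^{h_j}y_j+2(e^{h_j}-1)s_{t_j}(y_j)+\sqrt{e^{2h_j}-1}\,z_j.
\end{align*}
The law of $y_0$ is $\wh q$. We put $\eta:=1$ for the first solver and $\eta:=0$ for the second.
\end{definition}

\begin{definition}[ODE solvers]
$\mathsf{DPOM}$ and $\mathsf{DPUM}$ are Algorithms 1 and 2 of \cite{ccl23}. They alternate probability flow steps of size $h_{\mathrm{pred}}$ with Langevin steps of size $h_{\mathrm{corr}}$, which are overdamped and underdamped respectively.
\end{definition}

\section{Main Results for Applications}\label{sec:application}

We first fix the assumptions. We then state the bounds in total variation, in KL divergence, and for the probability flow ODE. The proofs are in Appendix~\ref{sec:app:application}.

\subsection{Key definitions and assumptions}

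\begin{remark}[Local and global bounds]\label{rem:local}
In \cite{lssz24}, the applications are obtained by inserting $L_t$ into theorems of \cite{ccl22,cll23,ccl23}. Those theorems need a Lipschitz bound on all of $\R^d$, whereas the admissible set is bounded. A global bound need not exist. For the equal mixture of $\N(0,\mathrm{diag}(1,\frac12))$ and $\N(0,\mathrm{diag}(\frac12,1))$ from \cite{vck25},
\begin{align*}
p_0(u,v)\propto e^{-3(u^2+v^2)/4}\cosh((u^2-v^2)/4),
\end{align*}
so $\partial_u^2\log p_0=u^2/4-3/2$ on the line $u=v$. We therefore prove the SDE guarantees directly.
\end{remark}

\begin{assumption}[Score estimation error]\label{ass:score}
We have
$\sum_{j=1}^Nh_j\E[\|\nabla\log p_{t_j}(x_{t_j})-s_{t_j}(x_{t_j})\|_2^2]\le T\epsilon_0^2$.
\end{assumption}

\begin{condition}\label{con:sde}
The setting for the SDE solvers is as follows.
\begin{itemize}
\item Let $p_0$ be any mixture as in Definition~\ref{def:mixture}.
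\item Let $\Lambda\ge1$ satisfy $\sigma_{\min}(\Sigma_i)\ge1/\Lambda$ for all $i\in[k]$.
\item Let $\wh q$ and $\eta$ be as in Definition~\ref{def:solvers}, with $h_j\lesssim1$, and let Assumption~\ref{ass:score} hold.
\end{itemize}
\end{condition}

The first term of $L_0$ is $1/\min_i\sigma_{\min}(\Sigma_i)$. Hence any $L\ge\max\{1,L_0\}$ is a valid choice of $\Lambda$, and this choice gives the bounds of \cite{lssz24}.

\subsection{Total variation}

\begin{theorem}[$\mathsf{DDPM}$, total variation]\label{thm:tv}
Under Condition~\ref{con:sde}, with uniform steps $h=T/N$,
\begin{align*}
\TV(\wh q,p_0)\lesssim\sqrt{\KL(p_0\|\phi_1)}\,e^{-T}+(\Lambda\sqrt{dh}+m_2h)\sqrt T+\epsilon_0\sqrt T.
\end{align*}
Here $\KL(p_0\|\phi_1)\le\frac12(-\log\min_i\det(\Sigma_i)+d\max_i\sigma_{\max}(\Sigma_i)+\max_i\|\mu_i\|_2^2-d)$.
\end{theorem}

\subsection{KL divergence}

\begin{theorem}[$\mathsf{DDPM}$, KL divergence]\label{thm:kl}
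Under Condition~\ref{con:sde}, with $T\ge1$ and uniform steps,
\begin{align*}
\KL(p_0\|\wh q)\lesssim(M_2+d)e^{-2T}+T\epsilon_0^2+\frac{dT^2\Lambda^2}{N}+\eta\frac{T^3M_2}{N^2}.
\end{align*}
\end{theorem}

\begin{theorem}[$\mathsf{DDPM}$, KL divergence with decreasing steps]\label{thm:kl_decreasing}
Under Condition~\ref{con:sde}, let $T\ge1$, $c\le1/8$ and $h_j\le c\min\{\max\{t_j,1/\Lambda\},1\}$ for all $j$. Then
\begin{align*}
\KL(p_0\|\wh q)\lesssim(M_2+d)e^{-2T}+T\epsilon_0^2+cd(T+\log\Lambda)+\eta M_2\sum_{j=1}^Nh_j^3.
\end{align*}
For $c\lesssim(T+\log\Lambda)/N$, the third term is $O(d(T+\log\Lambda)^2/N)$.
\end{theorem}

The conventions $L\ge1$, $h_j\le1$ and $T\ge1$ appear in the result quoted as \cite[Theorem 6.6]{lssz24}. The KL bounds do need a lower bound on $T$, because $\KL(p_0\|\phi_1)$ is not controlled by $M_2+d$.

\subsection{Probability flow ODE}

\begin{theorem}[$\mathsf{DPOM}$ and $\mathsf{DPUM}$]\label{thm:ode}
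Suppose that $\Sigma_1=\dots=\Sigma_k$ and that an admissible point exists at each $t\in[0,T]$. Let $L\ge\max\{1,\sup_{t\le T}L_t\}$. Then $\nabla\log p_t$ is $L$-Lipschitz on all of $\R^d$ for each $t\in[0,T]$. Consequently, for score estimates as in Theorem~\ref{thm:ccl23}, both ODE solvers satisfy Eq.~\eqref{eq:ode} with this $L$ and with $m_2$ from Lemma~\ref{lem:basic}.
\end{theorem}

\section{Tools From Previous Work}\label{sec:tools}

The main theorem uses nothing from this section. The SDE guarantees use two textbook facts.

\begin{fact}[\cite{ct06}]\label{fac:info}
KL divergence is convex and does not increase under taking marginals. Pinsker's inequality states that $\TV(p,q)^2\le\frac12\KL(p\|q)$. Also,
$\KL(\N(\mu,\Sigma)\|\phi_1)=\frac12(\|\mu\|_2^2+\tr[\Sigma]-d-\log\det\Sigma)$.
\end{fact}

\begin{fact}[{\cite[Chapter 5]{bgl14}}]\label{fac:ou}
Along the OU process, put
\begin{align*}
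H(t):=-\E[\log p_t(x_t)],\qquad J(t):=\E[\|\nabla\log p_t(x_t)\|_2^2],\qquad K(t):=\KL(p_t\|\phi_1).
\end{align*}
Then $H'=J-d$ (de Bruijn's identity) and $K'\le-2K$ (the Gaussian log-Sobolev inequality).
\end{fact}

The next result is used only for the last sentence of Theorem~\ref{thm:ode}.

\begin{theorem}[Convergence of $\mathsf{DPOM}$ and $\mathsf{DPUM}$, \cite{ccl23}]\label{thm:ccl23}
Let $L\ge1$ and $m_2<\infty$, and let $\nabla\log p_t$ be $L$-Lipschitz on $\R^d$ for all $t\in[0,T]$. Suppose that each estimate $s_t$ used by the algorithm is $L$-Lipschitz and has $L^2(p_t)$ error at most $\epsilon_0$. With early stopping time $\delta\asymp\epsilon^2/(L^2\max\{d,m_2^2\})$, the output law $\wh q$ satisfies
\begin{align}\label{eq:ode}
\TV(\wh q,p_0)\lesssim(\sqrt d+m_2)e^{-T}+L^2T\sqrt d\,h_{\mathrm{pred}}+L^{3/2}T\sqrt d\,h_{\mathrm{corr}}^{\zeta}+\sqrt L\,T\epsilon_0+\epsilon,
\end{align}
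where $\zeta=1/2$ for $\mathsf{DPOM}$ and $\zeta=1$ for $\mathsf{DPUM}$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The Lipschitz bound for the score of a Gaussian mixture follows from one inequality between the posterior weights at two points. The number of components disappears because the weights sum to one, and the density threshold disappears because only ratios are compared. For the SDE solvers, a lower bound on the component covariances and the second moment already suffice.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\noindent{\bf Roadmap.}
\begin{itemize}
\item Appendix~\ref{sec:limitations} states what is not proved.
\item Appendices~\ref{sec:two_point} and~\ref{sec:together} contain the complete proof of the main theorem.
\item Appendix~\ref{sec:app:application} proves the applications.
\end{itemize}

\section{Limitations}\label{sec:limitations}

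Theorem~\ref{thm:ode} assumes more than \cite[Theorems 5.9 and 5.10]{lssz24}. It requires a shared covariance. It also keeps two hypotheses of \cite{ccl23} that are omitted there: the estimates are Lipschitz, and they are accurate at every time used. Without these hypotheses the original derivation does not apply (see also Remark~\ref{rem:local}), and we do not claim those two statements in that generality. The main theorem and the three SDE guarantees are unaffected.

\section{A Two-Point Inequality for \texorpdfstring{$k$}{k} Components}\label{sec:two_point}

The following lemma treats all $k$ at once.

\begin{lemma}\label{lem:two_point}
Suppose that the following hold.
\begin{itemize}
\item Let $p=\sum_{i=1}^ke^{\ell_i}$, where each $\ell_i:\R^d\to\R$ is a polynomial of degree at most two.
\item Let each $g_i:=\nabla\ell_i$ be $\lambda$-Lipschitz.
\item Let $x,y\in\R^d$ satisfy $\|g_i(x)\|_2\le G$ and $\|g_i(y)\|_2\le G$ for all $i\in[k]$.
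\end{itemize}
Then $\|\nabla\log p(x)-\nabla\log p(y)\|_2\le(\lambda+2G^2)\|x-y\|_2$.
\end{lemma}

\begin{proof}
Put $r:=\|x-y\|_2$ and $f_i:=e^{\ell_i}/p$, so that $\sum_if_i=1$ and $\nabla\log p=\sum_if_ig_i$. By symmetry, assume $p(y)\le p(x)$. Since $\ell_i$ has degree at most two, $\ell_i(x)-\ell_i(y)=\frac12\langle g_i(x)+g_i(y),x-y\rangle\le Gr$. Hence
\begin{align}\label{eq:weights}
f_i(y)\ge e^{-Gr}f_i(x)\ge(1-Gr)f_i(x).
\end{align}
Both sets of weights sum to one, so $\sum_i|f_i(x)-f_i(y)|=2\sum_i(f_i(x)-f_i(y))_+\le2Gr$. Therefore
\begin{align*}
\nabla\log p(x)-\nabla\log p(y)=\sum_{i=1}^kf_i(x)(g_i(x)-g_i(y))+\sum_{i=1}^k(f_i(x)-f_i(y))g_i(y)
\end{align*}
has norm at most $\lambda r+2Gr\cdot G$.
\end{proof}

\section{Putting the Pieces Together}\label{sec:together}

We first identify $p_t$ and the second moment.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Condition on the component $i$ from which $x_0$ is drawn. Then $a_tx_0+b_tz$ is a sum of independent Gaussians, with law $\N(a_t\mu_i,a_t^2\Sigma_i+b_t^2I)$, and $\|x_0\|_2^2$ has mean $\|\mu_i\|_2^2+\tr[\Sigma_i]$. Now average over $i$.
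\end{proof}

We can now prove the main theorem.

\begin{theorem}[Lipschitz, formal version of Theorem~\ref{thm:lip:informal}]\label{thm:lip:formal}
Let $p_t$ and $L_t$ be as in Definitions~\ref{def:mixture} and~\ref{def:admissible}.
\begin{itemize}
\item Part 1. If $x$ and $y$ are within distance $R$ of every $\mu_i(t)$, then
\begin{align*}
\|\nabla\log p_t(x)-\nabla\log p_t(y)\|_2\le\Big(\frac1{\sigma_{\min}}+\frac{2R^2}{\sigma_{\min}^2}\Big)\|x-y\|_2.
\end{align*}
\item Part 2. If some point is admissible at time $t$, then $1/\sigma_{\min}+2R^2/\sigma_{\min}^2\le L_t$.
\end{itemize}
In particular, $\|\nabla\log p_t(x)-\nabla\log p_t(y)\|_2\le L_t\|x-y\|_2$ for all admissible $x$ and $y$.
\end{theorem}

\begin{proof}
{\bf Part 1.} Take $\ell_i:=\log(\alpha_i\N(\mu_i(t),\Sigma_i(t)))$, whose gradient is $g_i(x)=-\Sigma_i(t)^{-1}(x-\mu_i(t))$. Apply Lemma~\ref{lem:two_point} with $\lambda=1/\sigma_{\min}$ and $G=R/\sigma_{\min}$.

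{\bf Part 2.} Put $A:=(2\pi)^{-d/2}\detmin^{-1/2}$ and $B:=\exp(-\beta^2/(2\sigma_{\max}))\le1$. At an admissible point $x$, every component density is at most $AB$. Thus $\gamma\le p_t(x)\le AB$, so $\gamma^2\le A^2B$ and
\begin{align}\label{eq:compare}
L_t=\frac1{\sigma_{\min}}+\frac{2R^2}{\sigma_{\min}^2}\cdot\frac{(A^2+A)B}{\gamma^2}\ge\frac1{\sigma_{\min}}+\frac{2R^2}{\sigma_{\min}^2}.
\end{align}
This completes the proof.
\end{proof}

\section{Calculations for the Applications}\label{sec:app:application}

Until Section~\ref{sec:app:ode} we work under Condition~\ref{con:sde}, with $H,J,K$ as in Fact~\ref{fac:ou}. Uniformly for $t\in[0,T]$, the density $p_t$ has Gaussian tails, and $\log p_t$ and each of its derivatives in $(t,x)$ grow at most polynomially in $x$. Hence $H,J,K$ are continuously differentiable, and we may differentiate under the integrals below. Put
\begin{align*}
\nu_t:=e^{-2t}/\Lambda+1-e^{-2t},\qquad M(t):=\E[\|x_t\|_2^2]=e^{-2t}M_2+(1-e^{-2t})d.
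\end{align*}
Then $\sigma_{\min}(\Sigma_i(t))\ge\nu_t$, $1/\Lambda\le\nu_t\le1$, and $\nu_t'=2(1-\nu_t)\ge0$.

\subsection{Fisher information of the mixture}

The next lemma collects three standard properties. Part 2 is Tweedie's formula.

\begin{lemma}\label{lem:fisher}
For $t\ge0$ and $h>0$, the following hold.
\begin{itemize}
\item Part 1. $J(t)\le d/\nu_t$.
\item Part 2. $\E[x_t-e^hx_{t+h}\mid x_{t+h}]=2\sinh(h)\,\nabla\log p_{t+h}(x_{t+h})$.
\item Part 3. $J'(t)\le2J(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Part 1.} Let $f_i$ and $g_i$ be the posterior weights and component scores of $p_t$. By Jensen's inequality,
\begin{align*}
J(t)=\int p_t\Big\|\sum_if_ig_i\Big\|_2^2\le\sum_i\int p_tf_i\|g_i\|_2^2=\sum_i\alpha_i\tr[\Sigma_i(t)^{-1}]\le d/\nu_t.
\end{align*}

{\bf Part 2.} With $\tau:=e^{2h}-1$, we have $p_{t+h}(y)=e^{dh}\int p_t(x)\phi_\tau(x-e^hy)\,\d x$. Differentiating the kernel gives $\nabla\log p_{t+h}(y)=(e^h/\tau)\E[x_t-e^hy\mid x_{t+h}=y]$, and $\tau e^{-h}=2\sinh(h)$.

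{\bf Part 3.} Placing the derivative on $p_t$ in the same convolution gives $\nabla\log p_{t+h}(y)=e^h\E[\nabla\log p_t(x_t)\mid x_{t+h}=y]$. Jensen's inequality yields $J(t+h)\le e^{2h}J(t)$. Let $h\to0$.
\end{proof}

\subsection{One estimate for both SDE solvers}

Following the idea of \cite{rp25}, we reduce the sampling error to the error of a Riemann sum,
\begin{align*}
\Delta:=\int_0^TJ(t)\,\d t-\sum_{j=1}^Nh_jJ(t_j).
\end{align*}

\begin{lemma}\label{lem:sde}
Suppose that $h_j\le\theta\nu_{t_{j-1}}$ for all $j\in[N]$. Then the following hold.
\begin{itemize}
\item Part 1. $\KL(p_0\|\wh q)\le K(T)+\Delta+O(T\epsilon_0^2+\theta dT+\eta M_2\sum_jh_j^3)$.
\item Part 2. $\Delta\le\theta d(1+2T+\log\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Part 1.} For step $j$, abbreviate
\begin{align*}
h:=h_j,\quad\tau:=e^{2h}-1,\quad Y:=x_{t_j},\quad W:=x_{t_{j-1}}-e^hY,\quad S:=\nabla\log p_{t_j}(Y).
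\end{align*}
The solver moves from $y$ to a sample of $\N(e^hy+u(y),vI)$, where $u(y):=\kappa s_{t_j}(y)-\eta(e^h-1-h)y$. Here $(\kappa,v)=(2h,2h)$ if $\eta=1$, and $(\kappa,v)=(2(e^h-1),\tau)$ if $\eta=0$. In both cases,
\begin{align}\label{eq:coefficients}
\kappa=2h+O(h^2),\qquad 2h\le v\le\tau=2h+O(h^2).
\end{align}

Along the forward path, the forward transition density is $e^{dh}\phi_\tau(W)$ and the solver's transition density is $\phi_v(W-u(Y))$. Put $D_j:=\E[\log\phi_\tau(W)-\log\phi_v(W-u(Y))]$. Then
\begin{align}\label{eq:path}
\KL(p_0\|\wh q)
\le&~\E[\log p_0(x_0)-\log\phi_1(x_T)]+dT+\sum_jD_j\notag\\
=&~K(T)+H(T)-H(0)+dT+\sum_jD_j\notag\\
=&~K(T)+\int_0^TJ(t)\,\d t+\sum_jD_j,
\end{align}
where the first step passes to the joint laws of $(x_{t_j})_j$ and $(y_j)_j$, the second step uses the definitions of $H$ and $K$, and the last step uses Fact~\ref{fac:ou}.

By Part 2 of Lemma~\ref{lem:fisher} and the orthogonality of conditional expectation,
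\begin{align*}
\E[\|W-u(Y)\|_2^2]=\tau d-4\sinh^2(h)J(t_j)+\E[\|2\sinh(h)S-u(Y)\|_2^2].
\end{align*}
Writing out the two Gaussian densities, we obtain
\begin{align*}
D_j=\frac d2\Big(\frac\tau v-1-\log\frac\tau v\Big)-\frac{2\sinh^2(h)}{v}J(t_j)+\frac1{2v}\E[\|2\sinh(h)S-u(Y)\|_2^2].
\end{align*}
We bound the three terms using Eq.~\eqref{eq:coefficients}. The first is $O(dh^2)$, since $1\le\tau/v\le1+O(h)$. The second is at most $-(h-h^2)J(t_j)$, since $2\sinh^2(h)/\tau=(1-e^{-2h})/2\ge h-h^2$. For the third, write
\begin{align*}
2\sinh(h)S-u(Y)=\kappa(S-s_{t_j}(Y))+(2\sinh(h)-\kappa)S+\eta(e^h-1-h)Y.
\end{align*}
The last two coefficients are $O(h^2)$, and $M(t_j)\le M_2+d$. Altogether,
\begin{align*}
D_j\le-hJ(t_j)+O\big(h\E[\|S-s_{t_j}(Y)\|_2^2]+h^2(d+J(t_j))+\eta h^3M_2\big).
\end{align*}
Part 1 of Lemma~\ref{lem:fisher} gives $h(d+J(t_j))\le2dh/\nu_{t_j}\le2\theta d$. Summing over $j$ in Eq.~\eqref{eq:path} and using Assumption~\ref{ass:score} proves Part 1.

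{\bf Part 2.} We have
\begin{align*}
\Delta=&~\sum_{j=1}^N\int_{t_{j-1}}^{t_j}(t-t_{j-1})(-J'(t))\,\d t\\
\le&~\theta\int_0^T\nu_t\,(2J(t)-J'(t))\,\d t\\
=&~\theta\Big(\nu_0J(0)-\nu_TJ(T)+2\int_0^TJ(t)\,\d t\Big)\\
\le&~\theta d(1+2T+\log\Lambda),
\end{align*}
where the first step is integration by parts, the second step uses $\max\{0,-J'\}\le2J-J'$ and $t-t_{j-1}\le\theta\nu_t$, the third step is integration by parts with $2\nu_t+\nu_t'=2$, and the last step uses $J(t)\le d/\nu_t$ and $2/\nu_t=2+(\log\nu_t)'$.
\end{proof}

\subsection{Calculation for the KL bounds}

\begin{proof}[Proof of Theorems~\ref{thm:kl} and~\ref{thm:kl_decreasing}]
Let $T\ge1$. Conditioning on $x_0$ and using Fact~\ref{fac:info},
\begin{align*}
K(T)\le\tfrac12\big(e^{-2T}M_2-de^{-2T}-d\log(1-e^{-2T})\big)\lesssim(M_2+d)e^{-2T}.
\end{align*}
Lemma~\ref{lem:sde} gives
\begin{align}\label{eq:master}
\KL(p_0\|\wh q)\lesssim K(T)+T\epsilon_0^2+\theta d(T+\log\Lambda)+\eta M_2\sum_jh_j^3,
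\end{align}
so it remains to choose $\theta$.

For uniform steps, take $\theta=\Lambda T/N$. Since $T+\log\Lambda\le\Lambda T$, Theorem~\ref{thm:kl} follows.

For decreasing steps, the bounds $\nu_t\ge1/\Lambda$ and $\nu_t\ge1-e^{-2t}\ge\frac12\min\{t,1\}$ give $h_j\le2c\nu_{t_j}$. Since $\nu_t'\le2$, we get $h_j\le2c\nu_{t_{j-1}}+4ch_j$. As $c\le1/8$, we may take $\theta=4c$, and Theorem~\ref{thm:kl_decreasing} follows.
\end{proof}

\subsection{Calculation for the total variation bound}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Take $\theta=\Lambda h$. By Pinsker's inequality, it is enough to show that
\begin{align*}
\KL(p_0\|\wh q)\lesssim e^{-2T}K(0)+T\epsilon_0^2+\Lambda^2dhT+M_2h^2T.
\end{align*}
For $T\ge1$, this follows from Eq.~\eqref{eq:master}, because Fact~\ref{fac:ou} gives $K(T)\le e^{-2T}K(0)$.

Let $T<1$. From $K=-H+M/2+\frac d2\log(2\pi)$ and $M'=2(d-M)$, we get $J=-K'+2d-M$. Hence
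\begin{align*}
K(T)+\Delta=K(0)+h\sum_{j=1}^NK'(t_j)+\sum_{j=1}^N\int_{t_{j-1}}^{t_j}(M(t_j)-M(t))\,\d t\le K(0)+dhT,
\end{align*}
where the last step uses $K'\le0$ and $M'\le2d$. Since $K(0)\le e^2\cdot e^{-2T}K(0)$, Part 1 of Lemma~\ref{lem:sde} gives the claim.

Finally, $K(0)\le\sum_i\alpha_i\KL(\N(\mu_i,\Sigma_i)\|\phi_1)$ by convexity, and the Gaussian formula in Fact~\ref{fac:info} gives the stated bound on $K(0)$.
\end{proof}

\subsection{Calculation for the ODE solvers}\label{sec:app:ode}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Fix $t$. Let $\Sigma$ be the common covariance at time $t$, let $x_*$ be an admissible point, and put $\ell(x):=-\frac12(x-x_*)^\top\Sigma^{-1}(x-x_*)$. With $\ell_i$ as in the proof of Theorem~\ref{thm:lip:formal},
\begin{align*}
\log p_t=\ell+\log\sum_{i=1}^ke^{\ell_i-\ell}.
\end{align*}
Each $\ell_i-\ell$ has the constant gradient $\Sigma^{-1}(\mu_i(t)-x_*)$, of norm at most $R/\sigma_{\min}$. So Lemma~\ref{lem:two_point} applies to the sum at every pair of points, with $\lambda=0$ and $G=R/\sigma_{\min}$. Also, $\nabla\ell$ is $1/\sigma_{\min}$-Lipschitz. Hence $\nabla\log p_t$ is Lipschitz on $\R^d$ with constant $1/\sigma_{\min}+2R^2/\sigma_{\min}^2$, which is at most $L$ by Eq.~\eqref{eq:compare}. Theorem~\ref{thm:ccl23} now applies.
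\end{proof}

\end{document}
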